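# A Short Proof of Exact Recovery for Robust Principal Component Analysis with Group Corruptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust principal component analysis separates a low-rank matrix from sparse corruptions by convex optimization. Nussbaum and Giesen showed that the separation is exact for corruptions of whole groups of measurements, provided that the product of two norm-compatibility constants is less than $1/6$. Guarantees of this type are usually proven by constructing a dual certificate. We give a short proof that compares objective values directly, using the finite-dimensional Hahn–Banach theorem and the triangle inequality. It needs no subdifferentials, projection estimates, or transversality lemma. It also yields more: the constant $1/6$ becomes $1/4$, and the admissible range of the regularization parameter grows.

## 1 INTRODUCTION

Principal component analysis fits a low-rank matrix to a data matrix $X\in\mathbb R^{m\times n}$, and a few large errors can ruin the fit. Its robust variant therefore collects such errors in a second, sparse matrix. Candès et al. [2011] and Chandrasekaran et al. [2011] analyzed this approach for errors in single entries. Nussbaum and Giesen [2021] extended it to generalized multi-view models, in which the $m$ variables are divided into $d$ blocks of sizes $m_1,\dots,m_d$. Every matrix $S\in\mathbb R^{m\times n}$ then consists of *groups* $S_{ij}\in\mathbb R^{m_i}$, one for each block $i$ and column $j$. The two components are estimated by solving

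$$\min_{L,\,S\in\mathbb R^{m\times n}}\ \|L\|_*+\gamma\|S\|_{1,2}\quad\text{subject to}\quad X=L+S. \tag{1}$$

Here, $\gamma>0$, the nuclear norm $\|L\|_*$ is the sum of the singular values of $L$, and $\|S\|_{1,2}=\sum_{i,j}\|S_{ij}\|_2$.

The main theorem of Nussbaum and Giesen [2021] says that Problem (1) recovers a given decomposition, for an explicit range of $\gamma$, if two constants $\mu$ and $\xi$ associated with the decomposition satisfy $\mu\xi<1/6$. For groups of size one, this is Theorem 2 of Chandrasekaran et al. [2011].

The established route to such results is a dual certificate. In Chandrasekaran et al. [2011], it takes four steps. First, two tangent spaces are shown to be transverse. Second, the subdifferentials of both norms are used to show that a strictly feasible certificate implies uniqueness. Third, a candidate certificate is obtained from a linear system. Fourth, its strict feasibility is verified through coupled estimates for projections onto the tangent spaces. The recent extension by Chen and Wang [2025] takes the same steps. Hsu et al. [2011] also construct a certificate, under different assumptions that allow denser entry-wise corruptions.

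In this work, we show directly that every non-zero feasible perturbation increases the objective. The key is to split the perturbation by the Hahn–Banach theorem rather than by orthogonal projection. This treats both norms alike and reduces the theorem to three linear inequalities in four numbers. We state the results in Section 2 and prove them in Section 3.

The ingredients of the proof are classical. Bounding the on-support part of a perturbation in one representation by its total size in another is how Donoho and Huo [2001] and Elad and Bruckstein [2002] analyze $\ell_1$-minimization over pairs of bases, see also Donoho and Kutyniok [2013]. Their argument is the closest model for ours. The additivity property of the nuclear norm that we use appears in Recht et al. [2010], and Juditsky et al. [2014] give null space conditions that cover both group sparsity and low rank. Agarwal et al. [2012] apply such additivity to matrix decomposition, where they obtain error bounds rather than exact recovery. Finally, our splitting lemma is a form of the duality formula for the distance to a subspace, see Luenberger [1969]. Our contribution is to combine these ideas into a proof of the full recovery theorem, with a better constant.

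## 2 EXACT RECOVERY

Throughout, we fix a decomposition $X=L^\star+S^\star$ and a reduced singular value decomposition $L^\star=UDV^\top$ of rank $r$. With respect to the inner product $\langle A,M\rangle=\operatorname{tr}(A^\top M)$, the dual of the nuclear norm is the spectral norm $\|\cdot\|$, and the dual of $\|\cdot\|_{1,2}$ is $\|M\|_{\infty,2}=\max_{i,j}\|M_{ij}\|_2$. To include the case $S^\star=0$, we read $1/0$ as $\infty$.

**Tangent spaces.** Let $\operatorname{gsupp}(S)=\{(i,j):S_{ij}\neq0\}$ denote the group support. The two components determine the subspaces

$$\begin{aligned}
\mathcal T&=\{UY^\top+ZV^\top: Y\in\mathbb R^{n\times r},\ Z\in\mathbb R^{m\times r}\},\\
\mathcal Q&=\{M\in\mathbb R^{m\times n}:\operatorname{gsupp}(M)\subseteq\operatorname{gsupp}(S^\star)\}.
\end{aligned}$$

They are tangent to the varieties of low-rank and group-sparse matrices, but we only need their definitions.

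**Incoherence and group degree.** The more concrete form of the recovery theorem involves three parameters. The first is the largest block size $\eta=\max_i m_i$. The second, $k=\operatorname{gdeg}_{\max}(S^\star)$, is the largest number of pairs in $\operatorname{gsupp}(S^\star)$ that share the same $i$ or the same $j$. The third, $c=\operatorname{coh}(L^\star)$, is the largest Euclidean norm of a column of $UU^\top$ or $VV^\top$.

**Theorem 1** (Nussbaum and Giesen [2021, Theorem 1]). *If $ck<\eta^{-3/4}/12$, then the interval*

$$\left(\frac{2\eta^{1/2}c}{1-8\eta^{3/4}ck},\ \frac{1-6\eta^{3/4}ck}{\eta^{1/4}k}\right)$$

*is non-empty, and for each $\gamma$ in it, $(L^\star,S^\star)$ is the only minimizer of Problem (1).*

**Norm compatibility.** The general form uses numbers $\mu,\xi\geqslant0$ such that

$$\|M\|\leqslant\mu\|M\|_{\infty,2}\ \text{ for all } M\in\mathcal Q,\qquad
\|M\|_{\infty,2}\leqslant\xi\|M\|\ \text{ for all } M\in\mathcal T. \tag{2}$$

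The smallest such numbers are the norm-compatibility constants $\mu(\mathcal Q)$ and $\xi(\mathcal T)$. The next lemma sharpens Lemma 3 of Nussbaum and Giesen [2021]. We need it only for Theorem 1.

**Lemma 1.** *We have $\mu(\mathcal Q)\leqslant k$ and $\xi(\mathcal T)\leqslant(1+\eta^{1/2})\,c$.*

The main theorem reads as follows.

**Theorem 2** (Nussbaum and Giesen [2021, Theorem 2]). *Let $\mu=\mu(\mathcal Q)$ and $\xi=\xi(\mathcal T)$. If $\mu\xi<1/6$, then the interval*

$$\left(\frac{\xi}{1-4\mu\xi},\ \frac{1-3\mu\xi}{\mu}\right) \tag{3}$$

*is non-empty, and for each $\gamma$ in it, $(L^\star,S^\star)$ is the only minimizer of Problem (1).*

Our argument gives the following statement, which contains both theorems.

**Theorem 3.** *Let $\mu,\xi\geqslant0$ satisfy (2). If $\mu\xi<1/4$, then the interval*

$$\left(\frac{\xi}{1-2\mu\xi},\ \frac{1-2\mu\xi}{\mu}\right) \tag{4}$$

*is non-empty, and for each $\gamma$ in it, $(L^\star,S^\star)$ is the only minimizer of Problem (1).*

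By Lemma 1, exact recovery is thus already possible if $ck<1/(4+4\eta^{1/2})$. This improves the dependence on the block size in Theorem 1 from $\eta^{-3/4}$ to $\eta^{-1/2}$.

## 3 PROOFS

### 3.1 PROOF OF EXACT RECOVERY

We use the Hahn–Banach theorem in finite dimensions: if $p$ is a seminorm on a real vector space, then a linear functional that is at most $p$ on a subspace extends from that subspace to a linear functional that is at most $p$ everywhere.

**Lemma 2.** *Let $f,g$ be norms on $\mathbb R^{m\times n}$ with duals $f^*,g^*$, and suppose that $g^*\leqslant\kappa f^*$ on a subspace $\mathcal V$, where $\kappa\geqslant 0$. Then every matrix $\Delta$ can be written as $\Delta=A+A'$ with $f(A)\leqslant\kappa\,g(\Delta)$ and $A'\in\mathcal V^\perp$.*

*Proof.* For $M\in\mathcal V$, we have $\langle\Delta,M\rangle\leqslant g(\Delta)g^*(M)\leqslant\kappa\,g(\Delta)f^*(M)$. Extend this functional from $\mathcal V$ to a functional $\langle A,\cdot\rangle$ that obeys the last bound for all $M$. Then $\Delta-A\in\mathcal V^\perp$, and $f(A)=\max_{f^*(M)\leqslant1}\langle A,M\rangle\leqslant\kappa\,g(\Delta)$. □

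*Proof of Theorem 3.* Put $\theta=\mu\xi<1/4$. The interval (4) contains the non-empty interval $(2\xi,\,1/(2\mu))$. Fix $\gamma$ in (4), and let $(L^\star+\Delta,\,S^\star-\Delta)$ be a feasible pair whose objective value is at most that of $(L^\star,S^\star)$. We must show that $\Delta=0$.

By (2), Lemma 2 applies to $\mathcal T$ with $f=\|\cdot\|_*$, $g=\|\cdot\|_{1,2}$, $\kappa=\xi$, and to $\mathcal Q$ with the norms exchanged and $\kappa=\mu$. It gives two splittings

$$\Delta=A+A'=B+B',\qquad A'\in\mathcal T^\perp,\quad B'\in\mathcal Q^\perp,$$

for which $a=\|A\|_*$, $a'=\|A'\|_*$, $b=\|B\|_{1,2}$, and $b'=\|B'\|_{1,2}$ satisfy

$$a\leqslant\xi\|\Delta\|_{1,2}\leqslant\xi(b+b'),\qquad b\leqslant\mu\|\Delta\|_*\leqslant\mu(a+a').$$

Substituting each of these bounds into the other yields

$$(1-\theta)\,a\leqslant\theta a'+\xi b',\qquad(1-\theta)\,b\leqslant\mu a'+\theta b'. \tag{5}$$

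Since $A'\in\mathcal T^\perp$, we have $U^\top A'=0$ and $A'V=0$. Reduced singular value decompositions of $L^\star$ and $A'$ therefore concatenate to one of their sum, so $\|L^\star+A'\|_*=\|L^\star\|_*+a'$. Likewise, $S^\star$ and $B'$ have disjoint group supports, so $\|S^\star-B'\|_{1,2}=\|S^\star\|_{1,2}+b'$. By the triangle inequality,

$$\|L^\star+\Delta\|_*\geqslant\|L^\star\|_*+a'-a,\qquad\|S^\star-\Delta\|_{1,2}\geqslant\|S^\star\|_{1,2}+b'-b.$$

As the objective has not increased, it follows that $0\geqslant(a'-a)+\gamma(b'-b)$. Multiplying by $1-\theta$ and using (5), we get

$$0\ \geqslant\ \big(1-2\theta-\gamma\mu\big)\,a'+\big(\gamma(1-2\theta)-\xi\big)\,b'.$$

Both coefficients are positive because $\gamma$ lies in (4). Hence $a'=b'=0$. Now (5) gives $a=0$, and thus $\Delta=A+A'=0$. □

*Proof of Theorem 2.* If $\mu\xi<1/6$, then the interval (3) contains the non-empty interval $(3\xi,\,1/(2\mu))$. It is also contained in (4), so Theorem 3 applies. □

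Note that $A$ need not lie in $\mathcal T$. This freedom accounts for the better constant. The orthogonal projection onto $\mathcal T$ can increase the spectral norm, and the certificate proof pays for this through the estimate $\|P_{\mathcal T}M\|\leqslant2\|M\|$. Lemma 2 loses no such factor.

### 3.2 PROOF OF THE INCOHERENCE VERSION

It remains to bound the compatibility constants. The first bound is a block form of the test of Schur [1911]. The second adapts the argument for Proposition 4 of Chandrasekaran et al. [2011] to groups.

*Proof of Lemma 1.* Let $M\in\mathcal Q$ with $\|M\|_{\infty,2}\leqslant1$. Take unit vectors $v\in\mathbb R^n$ and $u=(u_1,\dots,u_d)\in\mathbb R^m$, where $u_i\in\mathbb R^{m_i}$. With all sums running over $(i,j)\in\operatorname{gsupp}(S^\star)$, we have

$$u^\top Mv=\sum u_i^\top M_{ij}\,v_j\leqslant\sum\|u_i\|_2\,|v_j|\leqslant\frac12\sum\big(\|u_i\|_2^2+v_j^2\big)\leqslant k,$$

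since each $i$ and each $j$ occurs at most $k$ times. Hence $\|M\|\leqslant k$.

Next, let $M\in\mathcal T$ with $\|M\|\leqslant1$, and put $P=UU^\top$ and $R=VV^\top$. Then $(I-P)M(I-R)=0$, that is, $M=PM+(I-P)MR$. Let $E_i\in\mathbb R^{m_i\times m}$ select the coordinates of block $i$, and let $e_j$ be the $j$-th standard basis vector of $\mathbb R^n$. Each of the $m_i$ rows of $E_iP$ has length at most $c$, so

$$\|M_{ij}\|_2=\|E_iMe_j\|_2\leqslant\|E_iP\|+\|Re_j\|_2\leqslant m_i^{1/2}c+c\leqslant(1+\eta^{1/2})\,c.\qquad\square$$

*Proof of Theorem 1.* By Lemma 1 and $\eta\geqslant1$, the numbers $\mu=\eta^{1/4}k$ and $\xi=2\eta^{1/2}c$ satisfy (2). For these numbers, the assumption of Theorem 1 is $\mu\xi<1/6$, and its interval is (3). The proof of Theorem 2 did not use the minimality of $\mu$ and $\xi$, so it applies unchanged. □

## 4 CONCLUSION

We proved the exact recovery theorems of Nussbaum and Giesen [2021] by splitting a perturbation once for each norm and comparing objective values. Optimality and uniqueness follow from the same inequality. The argument works whenever $\mu\xi<1/4$ and gives a larger range of regularization parameters. With groups of size one, it yields the same improvements for Theorem 2 of Chandrasekaran et al. [2011]. We have not determined whether $1/4$ is the best possible constant.

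## References

Alekh Agarwal, Sahand Negahban, and Martin J. Wainwright. Noisy matrix decomposition via convex relaxation: Optimal rates in high dimensions. *The Annals of Statistics*, 40(2):1171–1197, 2012.

Emmanuel J. Candès, Xiaodong Li, Yi Ma, and John Wright. Robust principal component analysis? *Journal of the ACM*, 58(3):11, 2011.

Venkat Chandrasekaran, Sujay Sanghavi, Pablo A. Parrilo, and Alan S. Willsky. Rank-sparsity incoherence for matrix decomposition. *SIAM Journal on Optimization*, 21(2):572–596, 2011.

Xuemei Chen and Rongrong Wang. The masked matrix separation problem: A first analysis. arXiv:2504.19025, 2025.

David L. Donoho and Xiaoming Huo. Uncertainty principles and ideal atomic decomposition. *IEEE Transactions on Information Theory*, 47(7):2845–2862, 2001.

David L. Donoho and Gitta Kutyniok. Microlocal analysis of the geometric separation problem. *Communications on Pure and Applied Mathematics*, 66(1):1–47, 2013.

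Michael Elad and Alfred M. Bruckstein. A generalized uncertainty principle and sparse representation in pairs of bases. *IEEE Transactions on Information Theory*, 48(9):2558–2567, 2002.

Daniel Hsu, Sham M. Kakade, and Tong Zhang. Robust matrix decomposition with sparse corruptions. *IEEE Transactions on Information Theory*, 57(11):7221–7234, 2011.

Anatoli Juditsky, Fatma Kılınç Karzan, and Arkadi Nemirovski. On a unified view of nullspace-type conditions for recoveries associated with general sparsity structures. *Linear Algebra and its Applications*, 441:124–151, 2014.

David G. Luenberger. *Optimization by Vector Space Methods*. Wiley, 1969.

Frank Nussbaum and Joachim Giesen. Robust principal component analysis for generalized multi-view models. In *Proceedings of the Thirty-Seventh Conference on Uncertainty in Artificial Intelligence*, PMLR 161, pages 686–695, 2021.

Benjamin Recht, Maryam Fazel, and Pablo A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review*, 52(3):471–501, 2010.

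Issai Schur. Bemerkungen zur Theorie der beschränkten Bilinearformen mit unendlich vielen Veränderlichen. *Journal für die reine und angewandte Mathematik*, 140:1–28, 1911.
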